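# Estimating the Spectrum of a Bounded Similarity Matrix Takes Θ(ε⁻⁴) Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of a bounded symmetric $N\times N$ matrix must be read to estimate all of its eigenvalues within $\varepsilon N$. The answer is $\Theta(\varepsilon^{-4})$, with no logarithmic factor. The upper bound comes from an estimator that repeatedly halves the index set and uses a few queries to repair each halving. The lower bound holds for all adaptive algorithms and follows from a fourth-moment supermartingale for the planted two-community model. It also raises the adaptive lower bound for estimating the maximum cut of a dense graph from cubic to the optimal $\Omega(\varepsilon^{-4})$. Finally, we show that the optimal number of distinct data points, unlike the number of entries, does carry a logarithm: it is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.

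## 1 Introduction

Kernel principal component analysis, spectral clustering and many methods for network data depend on the eigenvalues of a matrix of pairwise similarities. An entry of this matrix may require a long computation or a human judgment, so one would like to learn the spectrum from few entries.

The statistical theory of this task begins with the convergence of sampled kernel matrices to integral operators (Koltchinskii and Giné, 2000). For bounded positive semidefinite kernels, $n$ points give error $O(n^{-1/2})$ (Rosasco, Belkin and De Vito, 2010). Adjacency matrices and many similarity scores are indefinite, and need different arguments.

We consider the following problem. An algorithm may query entries of a symmetric matrix $A\in[-1,1]^{N\times N}$. It must return estimates satisfying

$$\max_{1\le j\le N}|\hat\lambda_j-\lambda_j(A)|\le\varepsilon N.\tag{1}$$

Several works address this problem and its relatives. The results of Bakshi, Chepurko and Jayaram (2020) imply that order $\varepsilon^{-2}$ entries are necessary. Bhattacharjee et al. (2021) achieve (1) with a small random principal submatrix. Swartworth and Woodruff (2024) reduce its side to the nearly optimal $\tilde O(\varepsilon^{-2})$, which gives $\tilde O(\varepsilon^{-4})$ entries. For positive semidefinite matrices, they reach the exponent three with adaptive queries. Menand, Waingarten and Woodruff (2026) are given the row norms as well, and read $\tilde O(\log(1/\varepsilon))\,\varepsilon^{-4}$ entries within a submatrix of side $O(\varepsilon^{-2}\log(1/\varepsilon))$. For the maximum cut, Bei and Wu (2026) show that $O(\varepsilon^{-2})$ vertices, and hence $O(\varepsilon^{-4})$ entries, suffice; see also Bender and Krauthgamer (2026). He (2026) gives tight non-adaptive bounds for that problem and a cubic adaptive lower bound. To our knowledge, the adaptive query exponent was open for both problems.

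We go beyond these results in three ways. First, we achieve (1) with $O(\varepsilon^{-4})$ entries. Second, we prove a matching lower bound for adaptive algorithms, which settles both the eigenvalue problem and the maximum cut problem. Third, we show that every algorithm must involve $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ indices. Reading a whole principal submatrix therefore cannot attain the optimal number of entries.

Section 2 gives the model and notation. Section 3 describes the estimator, and Section 4 states the results. Section 5 discusses limitations. Section 6 contains the proofs.

## 2 Problem Setup

**Assumption 1.** The matrix $A\in\mathbb R^{N\times N}$ is symmetric and $|A_{ij}|\le1$.

We impose no condition on rank, definiteness or eigengaps.

**Assumption 2.** The algorithm knows $N$ and $\varepsilon$ and accesses $A$ only by querying entries. It may be randomized, and each query may depend on earlier answers.

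Let $Q^*(\varepsilon)$ be the smallest query budget with which, for every $N$, some algorithm achieves (1) with probability at least $2/3$ on every $A$. A query to $A_{ij}$ *touches* $i$ and $j$. Define $S^*(\varepsilon)$ in the same way, counting distinct touched indices instead of queries.

Our lower bound uses the planted two-community model $\mathbb P_\beta$ on $n$ vertices, where $0\le\beta\le1$. Draw $x$ uniformly from $\{\pm1\}^n$. Given $x$, the entries above the diagonal are independent signs with

$$\mathbb E[A_{ij}\mid x]=\beta x_ix_j,$$

and the diagonal is zero.

### 2.1 Notation

- $\lambda_j(M)$ is the $j$-th largest eigenvalue of $M$. We put $\lambda_j^+(M)=\max\{\lambda_j(M),0\}$, and $\lambda_j^+(M)=0$ when $j$ exceeds the dimension.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. A vector is $k$-sparse if it has at most $k$ nonzero coordinates.
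- $g(y)=\min\{(y-1)_+,1\}$ and $\operatorname{dist}(M,M')=\sup_j|g(\lambda_j^+(M))-g(\lambda_j^+(M'))|$. This pseudometric compares spectra within $[1,2]$.
- A *rate-$q$ copy* of a symmetric matrix keeps each entry on or above the diagonal independently with probability $q$, divides the kept entries by $q$, and sets the others to zero. It is extended symmetrically.
- $C$ and $c$ are positive absolute constants that may change between occurrences. $K_0$ is a sufficiently large absolute constant.

## 3 Methodology

Let $\mathcal Z=\{2^l\varepsilon:l\ge0,\ 2^l\varepsilon\le1\}$. For $0\le\lambda\le1$,

$$\sum_{z\in\mathcal Z}z\,g(\lambda/z)=(\lambda-\varepsilon)_+.\tag{2}$$

It therefore suffices to approximate $A/(zN)$ in the pseudometric $\operatorname{dist}$ for each scale $z$. We do so by repeatedly shrinking the matrix. Each intermediate matrix is a principal submatrix of $A$ with known row and column weights, so reading one of its entries costs one query.

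### 3.1 Halving with repair

Let $M$ be the current $m\times m$ matrix and put $P=M^2(I+M^2)^{-1}$. Draw independent uniform signs $s_1,\dots,s_m$. For $B\subseteq[m]$, let

$$X_B=\operatorname{diag}(s_i\mathbf 1\{i\notin B\}).$$

Passing to $(I+X_B)^{1/2}M(I+X_B)^{1/2}$ leaves the weights in $B$ unchanged and doubles or deletes every other weight. The spectrum in $[1,2]$ moves little if $\|P^{1/2}X_BP^{1/2}\|$ is small.

For $B=\varnothing$, this norm can carry a logarithm of the dimension. We show that a very small set $B$ removes the logarithm. Moreover, a suitable set can be recognized by testing sparse vectors only. That test needs far fewer queries than estimating $M$ in operator norm.

> **Algorithm 1: Halve$(M,K,\kappa)$**
>
> 1. Set $t=K^{-0.1}/\kappa$ and $k=\lfloor m\exp(-K^{0.7})\rfloor$. Draw the signs.
> 2. If $k=0$, take $B=\varnothing$. Otherwise compute the estimates $\hat P$ of $P$ and $\hat F_B$ of $PX_BP$ given by Lemma 6.4. Choose $B$ with $|B|\le k$ such that
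> $$|v^T\hat F_Bv|\le t\,v^T\hat Pv+\tfrac12t^3\|v\|^2\quad\text{for all }2k\text{-sparse }v.\tag{3}$$
> If there is no such set, take $B=\varnothing$.
> 3. Return $(I+X_B)^{1/2}M(I+X_B)^{1/2}$, deleting the indices of weight zero.

Several ingredients have precedents. Repeated random halving appears in Talagrand (1990). Treating a few rows separately to remove a logarithm appears in Feige and Ofek (2005) and Le, Levina and Vershynin (2017). Bilu and Linial (2006) certify signings of graphs by checking small sets. Swartworth and Woodruff (2024) control sampled eigenvalues through subspace embeddings, and entrywise sparsification is due to Achlioptas and McSherry (2007). The new point here is to find the repair while most of the matrix remains unread.

### 3.2 The spectrum estimator

Replacing every index by the same number of duplicates does not change the nonzero eigenvalues of $A/N$. We may thus assume $N\varepsilon^2\ge2K_0\varepsilon^{-1/2}$ in steps 1 and 2 below.

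> **Algorithm 2: Spectrum estimation**
>
> 1. For each $z\in\mathcal Z$:
>    - Set $\kappa=z/\varepsilon$, $h=N$ and $M=A/(zN)$. Throughout, $K$ denotes $h\varepsilon^2$.
>    - While $K\ge2K_0\sqrt\kappa$, replace $M$ by Halve$(M,K,\kappa)$ and $h$ by $h/2$. Abort if the dimension of $M$ leaves $[h/2,2h]$.
>    - Let $\hat M_z$ be a rate-$\kappa^{-5/4}$ copy of the final $M$.
> 2. Set $\hat\mu_j^+=\sum_{z\in\mathcal Z}z\,g(\lambda_j^+(\hat M_z))$. Obtain $\hat\mu_j^-$ in the same way from $-A$.
> 3. With the original value of $N$, output $\hat\lambda_j=N(\hat\mu_j^+-\hat\mu^-_{N+1-j})$.

## 4 Theory

### 4.1 The number of entries

**Theorem 4.1.** There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$ and every $A$ satisfying Assumption 1, with probability at least $0.9$ Algorithm 2 makes at most $C\varepsilon^{-4}$ queries and
$$\max_j|\hat\lambda_j-\lambda_j(A)|\le4\varepsilon N.$$

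Rescaling $\varepsilon$ and stopping at the query budget gives $Q^*(\varepsilon)=O(\varepsilon^{-4})$. The converse rests on a bound for adaptive community detection.

**Theorem 4.2.** Let $1\le Q\le\binom n2$, and suppose
$$\eta:=\beta^2\sqrt{Q\log(en^2/Q)}\le\frac1{100}.$$
For every adaptive algorithm making at most $Q$ queries, the laws of its transcript under $\mathbb P_\beta$ and $\mathbb P_0$ have total variation distance at most $2\sqrt\eta$.

**Theorem 4.3.** Let $\varepsilon\le1/100$ and $N\ge C\varepsilon^{-2}$. Each of the following tasks requires at least $c\varepsilon^{-4}$ adaptive queries for success probability $2/3$:

(a) estimating $\lambda_1(A)$ within $\varepsilon N$ under Assumption 1;

(b) estimating the maximum cut of an $N$-vertex graph within $\varepsilon N^2$ from its adjacency matrix.

**Remarks.**

1. Theorems 4.1 and 4.3 give $Q^*(\varepsilon)=\Theta(\varepsilon^{-4})$. Estimating the whole spectrum has the same order of cost as estimating its largest element.
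2. Part (b) matches the upper bound of Bei and Wu (2026). The adaptive query complexity of the maximum cut is therefore $\Theta(\varepsilon^{-4})$.
3. The hard matrices in (a) have deterministic row norms, so the bound persists when those norms are supplied. The query count of Menand, Waingarten and Woodruff (2026) is thus optimal up to logarithmic factors, even among adaptive algorithms.

### 4.2 The number of data points

**Theorem 4.4.** As $\varepsilon\to0$, $S^*(\varepsilon)=\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.

The upper bound has the order obtained by Menand, Waingarten and Woodruff (2026) with row norms, and we include a short proof for uniform sampling. The lower bound shows that an algorithm whose queries form a full principal submatrix needs $\Omega(\varepsilon^{-4}\log^2(1/\varepsilon))$ of them.

## 5 Discussion

We have determined, up to absolute constants, both the number of entries and the number of data points needed to learn the spectrum of a bounded symmetric matrix.

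Theorem 4.1 concerns queries only. Its constant is very large, and the exhaustive search in Algorithm 1 is not polynomial in $1/\varepsilon$. We do not know whether a polynomial-time or a non-adaptive algorithm can attain $O(\varepsilon^{-4})$ queries. Our lower bounds use indefinite matrices and do not address the positive semidefinite case.

## 6 Proofs

We use the following standard inequalities. Part (a) is Hoeffding's inequality applied to real and imaginary parts. Part (b) follows from Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016).

**Lemma 6.1.** Let $E$ be a real symmetric $m\times m$ matrix with independent centered entries on and above the diagonal. Suppose $|E_{ij}|\le b$ and $\max_i\sum_j\mathbb EE_{ij}^2\le\sigma^2$.

(a) For fixed $u,v\in\mathbb C^m$ and $y>0$, $\ \mathbb P(|u^TEv|>Cby\|u\|\|v\|)\le4e^{-y^2}$.

(b) With probability at least $1-1/m$, $\ \|E\|\le C(\sigma+b\sqrt{\log m})$.

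If $|M_{ij}|\le\mu$, the error of a rate-$q$ copy of $M$ satisfies these assumptions with

$$b=\mu/q,\qquad\sigma^2=m\mu^2/q.\tag{4}$$

### 6.1 Proof of Theorem 4.1

We need three lemmas, which are proved in Section 6.5. As before, $M$ is symmetric and $P=M^2(I+M^2)^{-1}$.

**Lemma 6.2.** Let $X$ be diagonal with $\|X\|\le1$ and $\|P^{1/2}XP^{1/2}\|\le t\le1/2$. Then
$$\operatorname{dist}\big(M,(I+X)^{1/2}M(I+X)^{1/2}\big)\le6t.$$

**Lemma 6.3.** Suppose $\sum_{i=1}^ma_ia_i^T\preceq I$, $\|a_i\|^2\le r$ and $0<t\le1$. For independent uniform signs $s_i$, there is a set $B_*$, depending on the signs, such that
$$\Big\|\sum_{i\notin B_*}s_ia_ia_i^T\Big\|\le t,\qquad\mathbb E|B_*|\le2m\exp\Big(-\frac{t^2}{128r}\Big).$$

**Lemma 6.4.** Let $K\ge K_0$, $|M_{ij}|\le\sqrt{2/(Km)}$ and $k=\lfloor m\exp(-K^{0.7})\rfloor\ge1$. Fix the signs. With at most $2K^{-2.1}m^2$ queries in expectation, one can compute real symmetric matrices $\hat P$ and $(\hat F_B)_{|B|\le k}$ such that, with probability at least $1-1/K$,
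$$|v^T(\hat P-P)v|\le K^{-7},\qquad|v^T(\hat F_B-PX_BP)v|\le K^{-7}$$
for all $|B|\le k$ and all $2k$-sparse unit vectors $v$.

Fix a scale $z$. One halving at most doubles the magnitude of each entry. Hence, unless the algorithm has aborted,

$$|M_{ij}|\le\frac1{zh},\qquad\frac h2\le m\le2h,\qquad z^2h=\kappa^2K,\qquad K\ge K_0\sqrt\kappa.\tag{5}$$

All probabilities below are conditional on the preceding steps.

#### 6.1.1 Analysis of one halving

Put $a_i=P^{1/2}e_i$. Then $\sum_ia_ia_i^T=P\preceq I$, and by (5),
$$\|a_i\|^2\le(M^2)_{ii}\le\frac2{\kappa^2K}.$$
Lemma 6.3 with $t=K^{-0.1}/\kappa$ gives a set $B_*$ with

$$\|P^{1/2}X_{B_*}P^{1/2}\|\le t.\tag{6}$$

By Markov's inequality,
$$\mathbb P(|B_*|>k)\le2\exp(K^{0.7}-K^{0.8}/256)\le1/K.$$
Assume $|B_*|\le k$. If $k=0$, the algorithm chooses $B=B_*=\varnothing$.

Suppose $k\ge1$. Lemma 6.4 applies by (5), and we work on its event. Since $\kappa\le K^2$, we have $K^{-7}\le t^3/4$. By (6), the set $B_*$ passes the test (3). The set $B$ chosen by the algorithm therefore also passes it, and satisfies

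$$|v^TPX_BPv|\le t\,v^TPv+t^3\|v\|^2\quad\text{for all }2k\text{-sparse }v.\tag{7}$$

Let $\Delta=X_B-X_{B_*}$. This diagonal matrix has norm at most one and at most $2k$ nonzero entries. Put $\nu=\|P^{1/2}\Delta P^{1/2}\|$. If $\nu>0$, choose a unit vector $u$ with $P^{1/2}\Delta P^{1/2}u=\pm\nu u$, and set
$$v=\pm\Delta P^{1/2}u/\nu.$$
Then $v$ is $2k$-sparse, $\|v\|\le1/\nu$, and $P^{1/2}v=u$. From (6) and (7),
$$\nu-t\le|u^TP^{1/2}X_BP^{1/2}u|=|v^TPX_BPv|\le t+t^3/\nu^2.$$
This forces $\nu\le3t$, so $\|P^{1/2}X_BP^{1/2}\|\le4t$. By Lemma 6.2, the returned matrix $M'$ satisfies

$$z\operatorname{dist}(M,M')\le24zt=24\varepsilon K^{-0.1}.\tag{8}$$

The new dimension differs from $|\{i:s_i=1\}|$ by at most $k$. Since $m\ge K/2$, Hoeffding's inequality places it in the range $\frac m2(1\pm2K^{-1/3})$ with probability at least $1-1/K$. The values of $K$ form a geometric sequence bounded below by $K_0$. The products of the factors $1\pm2K^{-1/3}$ therefore stay in $[1/2,2]$, and on these events the algorithm never aborts.

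Thus one halving fails with probability at most $3/K$. Its expected cost is at most $2K^{-2.1}m^2\le8K^{-0.1}\varepsilon^{-4}$.

#### 6.1.2 Analysis of the final sparsification

Now $K_0\sqrt\kappa\le K<2K_0\sqrt\kappa$. The expected number of queries is at most

$$\kappa^{-5/4}m^2\le16K_0^2\kappa^{-1/4}\varepsilon^{-4}.\tag{9}$$

Let $E=\hat M_z-M$. By (4), (5) and $\kappa^{1/4}\le\sqrt K$, we may take $b=\varepsilon/\sqrt K$ and $\sigma^2=2/(\kappa\sqrt K)$. Since $m\le2K\varepsilon^{-2}$ and $\varepsilon\le1/\kappa$, Lemma 6.1(b) gives
$$\|E\|^2\le\frac C{\kappa\sqrt K}\le\frac1{16}$$
with probability at least $1-2/K$.

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $1/2$. Its rank $d$ is at most $4\|M\|_F^2\le16/z^2$. Apply Lemma 6.1(a) on a $1/4$-net, of size at most $9^d$, of the unit sphere of its range. With probability at least $1-1/K$,
$$\|\Pi E\Pi\|\le Cb\sqrt{d+\log K}\le\frac C\kappa\sqrt{\frac{\log K}K}.$$

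Set $\alpha=\|\Pi E\Pi\|+4\|E\|^2$. For any vector $v$, write $v_1=\Pi v$ and $v_2=v-v_1$. Since $2\|E\|\|v_1\|\|v_2\|\le4\|E\|^2\|v_1\|^2+\|v_2\|^2/4$, we have
$$\pm E\preceq H:=\alpha\Pi+\tfrac12(I-\Pi).$$
Adding $\pm H$ to $M$ moves the eigenvalues on the range of $\Pi$ by $\alpha$ and leaves all others below $1$. Monotonicity of ordered eigenvalues gives

$$z\operatorname{dist}(M,\hat M_z)\le z\alpha\le C\varepsilon K^{-0.1}.\tag{10}$$

#### 6.1.3 Summing over scales

At scale $z=2^l\varepsilon$, the values of $K$ form a geometric sequence bounded below by $K_02^{l/2}$. Summed over all scales and steps,
$$\sum K^{-0.1}\le CK_0^{-0.1},\qquad\sum K^{-1}\le C/K_0.$$
For large $K_0$, (8) and (10) therefore give
$$\sum_{z\in\mathcal Z}z\operatorname{dist}\big(A/(zN),\hat M_z\big)\le\varepsilon$$
with probability at least $0.99$. By (2), $|\hat\mu_j^+-\lambda_j^+(A/N)|\le2\varepsilon$ for every $j$. The same holds for $-A$, and $\lambda_j(A)=\lambda_j^+(A)-\lambda_{N+1-j}^+(-A)$. This proves the error bound.

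The expected costs of the halvings and the costs (9) sum to $O(\varepsilon^{-4})$. Markov's inequality completes the proof. ∎

### 6.2 Proof of Theorem 4.2

Conditioning on the random seed, we may assume that the algorithm is deterministic. We may also assume that it queries exactly $Q$ distinct off-diagonal pairs $e_1,\dots,e_Q$. We work under $\mathbb P_0$, where the answers $\xi_1,\dots,\xi_Q$ are independent uniform signs.

For $S\subseteq[n]$, write $x_S=\prod_{i\in S}x_i$ and define
$$Z_t(S)=\mathbb E_x\Big[x_S\prod_{l\le t}(1+\beta\xi_lx_{e_l})\Big].$$
Then $Z_0(S)=\mathbf 1\{S=\varnothing\}$, the likelihood ratio of the transcript is $Z_Q(\varnothing)$, and

$$Z_t(S)=Z_{t-1}(S)+\beta\xi_tZ_{t-1}(S\triangle e_t).\tag{11}$$

We construct weights that make a weighted sum of the $Z_t(S)^4$ a supermartingale. The moves $S\mapsto S\triangle e$ also underlie Kikuchi matrices, where degree reweighting is used for fixed hypergraphs (Hsieh, Kothari and Mohanty, 2023). Our weights must be chosen online.

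**Vertex loads.** Let $D_t(i)$ be the maximum of $Q/n$ and the degree of $i$ in $\{e_1,\dots,e_t\}$. If $e_t=\{i,j\}$, put
$$a_t(i)=\sqrt{D_t(j)/D_t(i)},\qquad a_t(j)=1/a_t(i),$$
and let $a_t$ vanish elsewhere. The queried neighbors of a vertex are distinct, and $\sum_jD_Q(j)\le3Q$. Cauchy–Schwarz gives, for every $i$,

$$\sum_{t\le Q}a_t(i)\le\Big(\sum_jD_Q(j)\Big)^{1/2}\Big(\sum_{l=1}^n\frac1{\max\{l,Q/n\}}\Big)^{1/2}\le\sqrt{3Q\log(en^2/Q)}.\tag{12}$$

**Set weights.** Define
$$\delta_t(S)=2\beta^4+9\beta^2\Big(\frac{|S|+2}{\sqrt Q}+\frac{\sqrt Q}{|S|}\mathbf 1\{e_t\subseteq S\}+\sum_{i\in S}a_t(i)\Big),\qquad f_t=\sum_{l\le t}\delta_l,$$
where the middle term is zero for $S=\varnothing$. The function $f_t$ is determined by $\xi_1,\dots,\xi_{t-1}$.

Suppose $S$ has $p\ge1$ vertices and contains $w$ queried pairs, and add a vertex joined to $d\le p$ of them. The ratio of pairs to vertices changes by
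$$\frac{w+d}{p+1}-\frac wp=\frac d{p+1}-\frac w{p(p+1)}\in[-1/2,1].$$
For $p=0$ it does not change. With (12), adding one vertex changes $f_t$ by at most $9(2+\sqrt3)\eta\le34\eta$. Hence, for every pair $e$,

$$|f_t(S)-f_t(S\triangle e)|\le68\eta\le\log2.\tag{13}$$

**The supermartingale.** Let $\Phi_t=\sum_S\exp(-f_t(S))Z_t(S)^4$. Condition on the first $t-1$ answers. Write $e_t=\{i,j\}$ and $u(S)=\exp(-f_t(S)/2)Z_{t-1}(S)^2$.

Raise (11) to the fourth power and average over $\xi_t$. By (13) and $6\sqrt2\le9$,

$$\mathbb E[\Phi_t\mid\xi_1,\dots,\xi_{t-1}]\le(1+2\beta^4)\sum_Su(S)^2+9\beta^2\sum_Su(S)u(S\triangle e_t).\tag{14}$$

The last sum equals
$$\sum_{T\cap e_t=\varnothing}\big[2u(T)u(T\cup e_t)+2u(T\cup\{i\})u(T\cup\{j\})\big].$$
We bound its terms by
$$2u(T)u(T\cup e_t)\le\frac{|T|+2}{\sqrt Q}u(T)^2+\frac{\sqrt Q}{|T|+2}u(T\cup e_t)^2,$$
$$2u(T\cup\{i\})u(T\cup\{j\})\le a_t(i)u(T\cup\{i\})^2+a_t(j)u(T\cup\{j\})^2.$$
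The right side of (14) is therefore at most
$$\sum_S(1+\delta_t(S))u(S)^2\le\sum_S\exp(\delta_t(S))u(S)^2=\Phi_{t-1}.$$

It follows that $\mathbb E\Phi_Q\le\Phi_0=1$. Also $f_Q(\varnothing)=2\beta^4Q+18\beta^2\sqrt Q\le19\eta$, so $\mathbb EZ_Q(\varnothing)^4\le e^{19\eta}$. The chi-square divergence between the transcript laws satisfies
$$\chi^2=\mathbb EZ_Q(\varnothing)^2-1\le e^{9.5\eta}-1\le16\eta.$$
Their total variation distance is at most $\frac12\sqrt{\chi^2}\le2\sqrt\eta$. ∎

### 6.3 Proof of Theorem 4.3

Take $n=\lceil C_1\varepsilon^{-2}\rceil$ for a large absolute constant $C_1$, and draw $A$ from $\mathbb P_\beta$ with $\beta\in\{0,100\varepsilon\}$. Lemma 6.1(b) and Markov's inequality show that, with probability at least $0.99$,

$$\|A-\beta xx^T\|\le\varepsilon n,\qquad(\mathbf 1^Tx)^2\le\varepsilon n^2.\tag{15}$$

On this event, $\lambda_1(A)/n\le\varepsilon$ if $\beta=0$, and $\lambda_1(A)/n\ge99\varepsilon$ otherwise.

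For (b), join $i$ and $j$ when $A_{ij}=-1$. The cut defined by $y\in\{\pm1\}^n$ has size
$$\tfrac18\big(n^2-(\mathbf 1^Ty)^2-\mathbf 1^TA\mathbf 1+y^TAy\big).$$
On (15), the maximum cut is at most $(1/8+\varepsilon/4)n^2$ if $\beta=0$. Otherwise the choice $y=x$ gives at least $(1/8+12\varepsilon)n^2$.

For $N\ge n$, replace each index by $\lfloor N/n\rfloor$ duplicates and pad with zero rows or isolated vertices. One query to the large instance is answered by at most one query to $A$. Put $\theta=n\lfloor N/n\rfloor/N\ge1/2$. The normalized top eigenvalue is multiplied by $\theta$. The normalized maximum cut is multiplied by $\theta^2$, because the size of a cut is affine in the fraction of each class placed on one side.

In both problems, the normalized values in the two cases still differ by more than $2\varepsilon$. A successful estimator thus forces a total variation distance of at least $1-2(1/3+0.01)>0.3$ between the transcript laws. However, if $Q\le c\varepsilon^{-4}$, then
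$$\eta\le10^4\sqrt{c\log(4eC_1^2/c)}\le1/100$$
for small $c$. Theorem 4.2 bounds the distance by $0.2$, a contradiction. ∎

### 6.4 Proof of Theorem 4.4

**Upper bound.** Start from $T=A/N$ and $h=N$. Halve with $B=\varnothing$, without any queries, until $h\le C_2\varepsilon^{-2}\log(1/\varepsilon)$. Then read the remaining submatrix. As in Section 6.1.1, the dimension stays in $[h/2,2h]$ with probability at least $0.99$, and then $\|T\|\le2$.

At one step, let $\delta=C\sqrt{\log h/h}$. For each $z=12\delta2^l\le2$, apply Lemma 6.3 to $M=T/z$, with $r=2/(z^2h)$ and $t=\delta/z$. For large $C$, all the sets $B_*$ are empty with probability at least $1-1/h$.

By Lemma 6.2, the interval between the old and new values of $\lambda_j^+(T)$ meets each $[z,2z]$ in length at most $6\delta<z$. It contains none of these intervals, so it overlaps at most two of them. Allowing also for $[0,12\delta]$, its length is at most $24\delta$. The same holds for $-T$. The errors and failure probabilities sum geometrically over the steps, and a large $C_2$ gives (1).

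**Lower bound.** Let $d$ be the largest power of two with $d\le(12\varepsilon)^{-2}$, and let $H$ be a $d\times d$ Hadamard matrix. Give each index an independent type from among $d$ left types, $d$ right types and a blank type. The entry between left type $a$ and right type $b$ is $H_{ab}$. All other entries are zero.

Under the null, each nonblank type has probability $1/(4d)$. Under the alternative, one uniformly chosen left type has probability $1/d$, with the additional mass taken from the blank type. If the left probabilities are $p_a$, then, as $N\to\infty$,
$$\frac{\lambda_1(A)}N\to\frac{\|\operatorname{diag}(p)^{1/2}H\|}{\sqrt{4d}}=\frac12\max_a\sqrt{p_a}.$$
The two limits differ by $1/(4\sqrt d)\ge3\varepsilon$.

Reveal the type of each index when it is first touched. An algorithm touching at most $s$ indices can be simulated from $s$ independent type draws. Averaging over two independent choices of the special type, their chi-square divergence satisfies
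$$1+\chi^2=\Big(1-\frac1d\Big)\Big(1+\frac9{8d^2}\Big)^s+\frac1d\Big(1+\frac9{8d^2}+\frac9{4d}\Big)^s.$$
For $s\le(d\log d)/5$, the right side tends to one as $d\to\infty$. Such an algorithm cannot succeed when $\varepsilon$ is small and $N$ is large. ∎

### 6.5 Technical lemmas

#### 6.5.1 Proof of Lemma 6.2

For any $v$, we can write $Mv=P^{1/2}u$ with $\|u\|^2\le\|Mv\|^2+\|v\|^2$. Hence

$$|(Mv)^TX(Mv)|\le t(\|Mv\|^2+\|v\|^2).\tag{16}$$

For $0\le\theta<1$, put $D=I+\theta X$ and $M_\theta=D^{1/2}MD^{1/2}$. By Rellich's theorem, the eigenvalues and unit eigenvectors of this analytic symmetric family can be parametrized analytically. For one such pair $(\lambda,\phi)$, differentiation gives
$$\lambda'=\lambda\,y^TXy,\qquad y=D^{-1/2}\phi.$$

Suppose $\lambda\in[1,2]$. Then $y=Mv$ with $v=D^{1/2}\phi/\lambda$, and $\|v\|^2\le2/\lambda^2$. Since $y^TDy=1$, we also have $\|y\|^2\le1+|y^TXy|$. Inequality (16) and $t\le1/2$ give $|y^TXy|\le2t(1+2/\lambda^2)$. Therefore
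$$|\lambda'|\le2t(\lambda+2/\lambda)\le6t.$$
So $g(\lambda)$ is $6t$-Lipschitz in $\theta$ along every branch. Sorting does not increase the maximum difference between two lists. Letting $\theta\uparrow1$ proves the claim. ∎

#### 6.5.2 Proof of Lemma 6.3

We use a randomized barrier argument in the spirit of Batson, Spielman and Srivastava (2012). If $t^2<80r$, the set $B_*=[m]$ works. Otherwise put $u=t/2$ and $\gamma=2r/u\le u/10$.

Process the indices in order, maintaining
$$G_i^\pm=\Big(uI+\sum_{l\le i,\ l\notin B_*}(u\mp s_l)a_la_l^T\Big)^{-1}.$$
Place $i$ in $B_*$ exactly when $a_i^TG_{i-1}^\pm a_i>\gamma$ for at least one choice of sign. This decision does not involve $s_i$.

Fix one choice of sign and drop the superscript. Suppose $i\notin B_*$, and write $\alpha=a_i^TG_{i-1}a_i\le\gamma$ and $w=\pm s_i-u$. Since $w\alpha<1$, positive definiteness is preserved. The Sherman–Morrison formula gives
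$$G_i=G_{i-1}+\zeta\,G_{i-1}a_ia_i^TG_{i-1},\qquad\zeta=w+\frac{w^2\alpha}{1-w\alpha}.$$
As $|w|\le3/2$ and $\alpha\le u/10$, we have $|\zeta|\le2$. Conditionally on the past, $\mathbb E\zeta\le-u/2$.

Fix $j$ and put $Y_i=a_j^TG_ia_j$, so that $Y_0\le r/u=\gamma/2$. An increment of $Y$ is zero or has the form $\zeta\omega$, where $\omega=(a_j^TG_{i-1}a_i)^2$. While $Y_{i-1}\le\gamma$, Cauchy–Schwarz gives $\omega\le\gamma^2$. With $\theta=u/(8\gamma^2)$, we have $|\theta\zeta\omega|\le1$ and
$$\mathbb E[e^{\theta\zeta\omega}\mid s_1,\dots,s_{i-1}]\le1-\theta\omega u/2+4\theta^2\omega^2\le1.$$
Thus $e^{\theta Y_i}$, stopped when $Y$ first exceeds $\gamma$, is a supermartingale. Consequently,
$$\mathbb P\big(\max_iY_i>\gamma\big)\le e^{-\theta\gamma/2}=e^{-t^2/(128r)}.$$
Summing over $j$ and the two signs bounds $\mathbb E|B_*|$. Finally, positive definiteness of $G_m^\pm$ gives
$$\pm\sum_{i\notin B_*}s_ia_ia_i^T\preceq uI+u\sum_ia_ia_i^T\preceq tI.\qquad∎$$

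#### 6.5.3 Proof of Lemma 6.4

The hypothesis $k\ge1$ implies $m\ge\exp(K^{0.7})$. In particular, $K^3\sqrt{\log m/m}\le1$ for $K\ge K_0$.

**A pilot estimate.** Let $M_0$ be a copy of $M$ at rate $q=K^{-2.1}$. Put $E=M_0-M$ and $L=K^{0.6}$. By (4) and Lemma 6.1(b),
$$\|E\|\le CK^{0.55}\le L/2$$
with probability at least $1-1/m$. Condition on such an $M_0$.

**Polynomial approximation.** The matrix $R_0=(M_0-\mathrm iLI)^{-1}$ is known and has norm at most $1/L$. We have
$$R_L:=(M-\mathrm iLI)^{-1}=\sum_{j\ge0}(R_0E)^jR_0,$$
$$R:=(M-\mathrm iI)^{-1}=\sum_{l\ge0}\big(-\mathrm i(L-1)R_L\big)^lR_L,\qquad P=I-\operatorname{Im}R.$$

Keep $J=\lceil30\log_2K\rceil$ terms of the first series. The error is at most $2K^{-30}/L$. Keep $J'=\lceil30L\log K\rceil$ terms of the second. Since $\|R_L\|\le1/L$, that error is at most $(1-1/L)^{J'}\le K^{-30}$. Substituting the first truncation into the second adds at most $4J'^2K^{-30}/L$.

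We obtain a matrix $\tilde P$ with
$$\|\tilde P-P\|\le K^{-20},\qquad\|\tilde PX_B\tilde P-PX_BP\|\le3K^{-20}.$$
Let $p=\lceil K^{0.65}\rceil$. Since $JJ'=O(K^{0.6}\log^2K)$, each of $\tilde P$ and $\tilde PX_B\tilde P$ expands into at most $e^p$ products, each with at most $p$ factors. After absorbing the scalars into $R_0$ and its conjugate, every factor is either $E$ or a known matrix of norm at most one.

**Estimating the products.** Draw independent copies $M_1,\dots,M_p$ of $M$ at rate $q/p$, and put $E_j=M_j-M$. In each product, replace the $j$-th occurrence of $E$ from the left by the known matrix $M_0-M_j=E-E_j$. Sum the products and take the real symmetric part. This defines $\hat P$ and $\hat F_B$. The expected number of queries, including the pilot, is at most $2qm^2$.

The entries of $E_j$ are bounded by $K^3/\sqrt m$, and its row variance sums are at most $2pK^{1.1}$. By Lemma 6.1(b), with probability at least $1-p/m$,

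$$\|E-E_j\|\le K\quad\text{for all }j.\tag{17}$$

Fix a product and a unit vector $v$. By telescoping, the change in its quadratic form at $v$ is a sum of at most $p$ terms $u_j^TE_jv_j$. Here $u_j$ depends only on $E_1,\dots,E_{j-1}$, and $v_j$ is fixed. Lemma 6.1(a) applies conditionally to each term. On (17), $\|u_j\|\|v_j\|\le K^p$.

Take a union bound over the products, the positions $j$, the sets $B$, and a $1/4$-net of the unit sphere on each support of size $2k$. The number of cases is at most
$$2pe^p(em/k)^{3k}9^{2k}\le e^{Kk},$$
because $\log(em/k)\le K^{0.7}+2$. Use $y^2=2Kk$ in Lemma 6.1(a). Passing from the nets to all sparse unit vectors costs a factor of two. All the estimation errors are then bounded by
$$Cpe^pK^{p+3}\sqrt{Kk/m}\le\exp\big(CK^{0.65}\log K-K^{0.7}/2\big)\le K^{-8}.$$

Adding the truncation error gives the bound $K^{-7}$. The total failure probability is at most $(p+1)/m+4e^{-Kk}\le1/K$. ∎
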